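# How Much Energy Can Piggyback Differential Privacy Save? Tight Limits for One-Pass Federated Learning Over Gaussian Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Piggyback differential privacy (DP) counts wireless channel noise toward the privacy of federated learning (FL). We determine, up to universal constants, the best accuracy that this idea allows at every average energy budget. In our model, each of $N$ devices transmits once, without feedback, over its own Gaussian link, and its received signal must be locally $(\epsilon,\delta)$-private. We assume $\epsilon\le1$ and $\delta\le\epsilon^3/d$, where $d$ is the model dimension. Encoders and bandwidth are unrestricted. For large $N$, a squared error of order $d/(N\epsilon^2)$ in the mean of bounded updates is attainable under the privacy constraint alone, and also with energy $\epsilon^2$ per device alone. Under both constraints, the energy required for this error is $\epsilon(\ln(1/\epsilon))^{\Theta(1)}$ as $\epsilon\to0$. Moreover, for any fixed $a\in(0,1)$, raising the energy from $\epsilon^2/\ln(1/\epsilon)$ to $\epsilon^{1+a}$ improves the optimal error by only a constant factor. The lower bound rests on a quantitative, dimension-free form of Hardy's uncertainty principle. An explicit pure DP scheme with one real symbol per device attains it.**

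***Index Terms*—Federated learning, piggyback differential privacy, transmission energy, minimax lower bounds, uncertainty principle.**

## I. Introduction

Mobile devices in federated learning (FL) must protect their data while spending little energy. These goals appear to support each other, since a weak transmission is both cheap and well hidden by receiver noise. Chen et al. [1] developed this observation into piggyback differential privacy (DP). They combine channel noise, artificial Gaussian noise and gradient compression, and minimize energy over the parameters of that design.

Such an optimization leaves open how much transmission energy a different design could save. A natural guess comes from digital links, where the optimal error under a bit budget and a privacy budget is set by the stricter of the two [2]. The corresponding guess for $N$ devices, dimension $d$ and energy $E$ per device is an error of order $d/(N\min\{E,\epsilon^2\})$.

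In this paper, we show that the guess is false and find the correct rate. We consider devices that transmit once, without feedback, over separate additive white Gaussian noise (AWGN) links under an average energy constraint. We assume $\epsilon\le1$ and $\delta\le\epsilon^3/d$. Our contributions are as follows.

- We characterize the minimax error of private mean estimation for every energy budget. The lower bound allows arbitrary encoders, any block length, public randomness and sequential interaction.
- We show that, for small $\epsilon$ and large $N$, the accuracy of noiseless links is reached up to a constant factor at energy $\epsilon(\ln(1/\epsilon))^{\Theta(1)}$. Enforcing pure DP before the channel costs energy $\Omega(1)$. Piggybacking therefore saves a factor of about $1/\epsilon$, and cannot save the guessed factor $1/\epsilon^2$.
- We prove a quantitative form of Hardy's uncertainty principle whose constant does not depend on the dimension. It shows that extra bandwidth does not improve the rate.
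- We construct a matching pure DP scheme, and obtain the same rate for one-pass strongly convex FL.

Section II reviews earlier work and Section III gives the model. Section IV establishes the tradeoff. Section V derives its consequences for energy, Section VI compares existing designs, and Section VII concludes. The analytic proofs are in the appendices.

## II. Related Work

*Privacy From Channel Noise:* Liu and Simeone [3], Seif et al. [4] and Koda et al. [5] use receiver noise as part of a Gaussian mechanism. Chen et al. [1] add compression and an energy objective. Varasteh and Sharifi [6] obtain privacy from modulation impairments at a prescribed detector. These works analyze particular families of transmitters.

*Limits of Constrained Estimation:* The rate $d/(N\epsilon^2)$ under local DP is due to Duchi et al. [7]. Estimation over Gaussian channels without privacy is studied in [8], [9]. The closest joint characterization is [2], for bit budgets. Applied separately, the known privacy and channel bounds give $d/(N\min\{E,\epsilon^2\})$. To our knowledge, no stronger bound was available for our model.

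*Techniques:* We follow [9], [10] in passing from Fisher information to minimax error. Reducing an update to one bit with public randomness follows [7], [11]. Mixing in a data-independent distribution to obtain pure DP is also known [12]. Our complex analysis adapts the Phragmén–Lindelöf proof of Hardy's theorem [13]. Our dimension reduction withholds one adaptively chosen direction at a time, an idea related to the controlled stochastic localization of [14].

## III. System Model and Preliminaries

### A. System Model

Devices $1,\dots,N$ hold independent updates $g_1,\dots,g_N$ from an unknown distribution on the unit ball of $\mathbb R^d$. The server estimates its mean under squared Euclidean loss.

The devices transmit in order, once each. The *history* of a device consists of public randomness and all signals received from earlier devices. Its encoder may use its history, its update and private randomness.

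### B. Wireless Communication Model

Device $i$ sends $x_i\in\mathbb R^m$, where $m$ is arbitrary, and the server receives

$$y_i=x_i+n_i,\qquad n_i\sim\mathcal N(0,I_m).$$

The noises are independent, and there is no feedback within a block. For every data distribution we require $\sum_i\mathbb E\|x_i\|^2\le NE$. This is the link model of [1] after normalization. With gain $h$ and noise variance $N_0$, the physical energy is proportional to $N_0E/h^2$.

### C. Differential Privacy Preliminaries

*Definition 1:* A protocol is locally $(\epsilon,\delta)$-private if, for every device, history, pair of updates $g,g'$ and measurable set $\mathcal S$,

$$\Pr[y_i\in\mathcal S\mid g]\le e^\epsilon\Pr[y_i\in\mathcal S\mid g']+\delta .$$

The constraint concerns the received signal, so channel noise is fully credited. Let $R^*$ be the minimax error under the energy and privacy constraints.

We write $\lesssim$ and $\asymp$ for comparison up to universal constants. The density of $\mathcal N(0,sI)$ is $\gamma_s$, and $\gamma=\gamma_1$. A unit point mass is $\Delta_x$. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$.

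## IV. The Energy–Privacy–Accuracy Tradeoff

### A. Overview

For $\ell\ge1$, put $\Lambda=\ln(e\ell)$ and define

$$
\Phi_\ell(M)=\begin{cases}
\dfrac1{v\ln(e\ell/v)},\quad v=\min\Big\{\ell,\ln\dfrac e{M\Lambda}\Big\},& M\Lambda\le1,\\[3mm]
\min\Big\{1,\dfrac u\Lambda\Big\},\quad u=\ln(eM\Lambda),& M\Lambda\ge1 .
\end{cases}
$$

*Theorem 1:* Let $0<\epsilon\le1$, $0\le\delta\le\epsilon^3/d$, $E>0$ and $\ell=\ln(e/\epsilon^2)$. In the model of Section III,

$$R^*\asymp\min\Big\{1,\frac d{NJ}\Big\},\qquad J=\min\{E,\ \epsilon^2\Phi_\ell(E/\epsilon)\}.$$

The upper bound is attained without interaction, with $\delta=0$ and $m=1$.

We use three elementary properties of $\Phi_\ell$. First, $1/\ell\le\Phi_\ell\le1$. Second, it is continuous, and $\mathrm d\ln\Phi_\ell/\mathrm d\ln M\in[0,1]$ on each piece. Hence it is nondecreasing and

$$\Phi_\ell(M')\le(1+M'/M)\,\Phi_\ell(M).\tag{1}$$

Third, $\Phi_{\ell/8}\asymp\Phi_\ell$ for $\ell\ge8$.

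### B. A Lower Bound From the Uncertainty Principle

Let $\nu$ be the difference of two input laws, rescaled by about $1/\epsilon$. At low energy both outputs are close to $\gamma$, so privacy nearly forces $|\nu*\gamma|\le\gamma$. The Fourier transform of $\nu*\gamma$ also has Gaussian decay. If the first bound were exact, Hardy's theorem would force $\nu=0$. The next theorem measures how much signal survives when it is approximate.

*Theorem 2:* Let $m\ge1$ and $\ell\ge1$, and let $\psi:\mathbb R^m\to[-1,1]$ be measurable. Suppose a finite signed measure $\nu$ satisfies

$$\nu(\mathbb R^m)=0,\qquad\int\|x\|^2\,\mathrm d|\nu|\le M,\qquad\|\psi\gamma-\nu*\gamma\|_1\le e^{-\ell}.$$

Then $\int\psi^2\gamma\lesssim\Phi_\ell(M)$, with a constant independent of $m$.

*Proof:* See Appendices A and B.

*Proof of the lower bound in Theorem 1:* Let each update be $\xi/\sqrt d$, where $\xi$ has independent $\pm1$ coordinates with mean $\theta\in[-\frac12,\frac12]^d$. The score $S$ has coordinates $\xi_j/(1+\theta_j\xi_j)$. They are independent, centered, bounded by $2$, and have variance at most $4/3$.

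Fix $\theta$, a device and its history. Let $P_\xi$ be the input law given $\xi$, let $E_\xi$ be its energy, and put $q_\xi=P_\xi*\gamma$. Bars denote averages over $\xi$. The trace of the Fisher information in the received signal is $\mathcal I=\int\|s\|^2\bar q$, where

$$s(y)=\mathbb E[S\mid y]=\mathbb E_\xi\big[S\,(q_\xi(y)/\bar q(y)-1)\big].$$

Every unit projection of $S$ is sub-Gaussian with variance proxy $4$. By the Donsker–Varadhan inequality, $\|s(y)\|^2$ is at most $8$ times the relative entropy of the posterior of $\xi$ from its prior. As in [9], this gives

$$\mathcal I\le8I(\xi;y)\le4\bar E.\tag{2}$$

Next write $q_\xi/\bar q-1=2\epsilon\psi_\xi+r_\xi$, where $\psi_\xi$ is $(q_\xi/\bar q-1)/(2\epsilon)$ clipped to $[-1,1]$. By averaging, $q_\xi$ and $\bar q$ satisfy the privacy inequality in both directions. Since $1-2\epsilon\le e^{-\epsilon}$ and $e^\epsilon\le1+2\epsilon$, we get $\int|r_\xi|\bar q\le2\delta$.

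Split $s=s_1+s_2$ accordingly. Bessel's inequality gives $\|s_1\|^2\le6\epsilon^2\mathbb E_\xi\psi_\xi^2$. Since $\|S\|\le2\sqrt d$, we also have $\|s_2\|\le\min\{5\sqrt d,\ 2\sqrt d\,\mathbb E_\xi|r_\xi|\}$. Therefore

$$\mathcal I\lesssim\epsilon^2\,\mathbb E_\xi\!\int\psi_\xi^2\bar q+d\delta .\tag{3}$$

We claim that $\int\psi_\xi^2\bar q\lesssim\Phi_\ell(M_\xi)$, where $M_\xi=(E_\xi+\bar E)/(2\epsilon)$. If $\ell$ is bounded or $\bar E>\epsilon\ell$, then $\Phi_\ell(M_\xi)\asymp1$ and the claim is trivial. Otherwise take $\nu=(P_\xi-\bar P)/(2\epsilon)$. Since $\|\bar q-\gamma\|_1\le\sqrt{\bar E}$,

$$\|\psi_\xi\gamma-\nu*\gamma\|_1\le\sqrt{\bar E}+\delta/\epsilon\le\sqrt{\epsilon\ell}+\epsilon^2\le e^{-\ell/8}.$$

Theorem 2 applies with parameter $\ell/8$. Replacing $\gamma$ by $\bar q$ in its conclusion costs at most $e^{-\ell/8}\lesssim1/\ell$, which proves the claim.

Since $d\delta\le\epsilon^3\lesssim\epsilon^2/\ell$, inequalities (1)–(3) yield $\mathcal I\lesssim(1+\bar E/E)J$. By the chain rule and the energy constraint, the whole transcript has Fisher trace $\mathcal I_{\rm all}(\theta)\lesssim NJ$.

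For the prior $\prod_j2\cos^2(\pi\theta_j)$, the van Trees inequality [15] states that every estimator satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\,\mathcal I_{\rm all}(\theta)+4\pi^2d}.$$

The mean update is $\theta/\sqrt d$, so dividing by $d$ completes the proof. ∎

### C. An Order-Optimal Piggyback Scheme

The scheme needs a signed measure with a large first moment and little energy, whose channel output is nearly dominated by $\gamma$.

*Theorem 3:* There is a universal $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\ell=\ln(e/\epsilon^2)$, $\epsilon^2/\ell\le E\le\epsilon\ell/\Lambda$ and $\Phi=\Phi_\ell(E/\epsilon)$. Then $\epsilon^2\Phi\lesssim E$, and there is an explicit signed measure $\nu$ on $\mathbb R$ with $\nu(\mathbb R)=0$ and

$$\int x\,\mathrm d\nu\gtrsim\sqrt\Phi,\qquad\epsilon\|\nu\|\lesssim1,\qquad\epsilon\!\int x^2\,\mathrm d|\nu|\lesssim E,\qquad|\nu*\gamma|\lesssim\gamma+\epsilon^2\Phi\gamma_2 .\tag{4}$$

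*Proof:* See Appendix C.

Choose a small universal $c_1>0$, and then a much smaller $c_2>0$. Put $\beta=c_1\epsilon^2\Phi$, $t=c_2\epsilon$ and $\alpha=t\int x\,\mathrm d\nu$. For $b=\pm1$, define

$$P_b=(1-\beta-t\|\nu\|)\,\Delta_0+\beta\,\mathcal N(0,1)+t\,(|\nu|+b\nu).$$

**Algorithm 1: One-Symbol Piggyback Transmission.**

1. Draw a public vector $G_i\sim\mathcal N(0,I_d)$.
2. Device $i$ draws $b_i\in\{\pm1\}$ with mean $\|g_i\|\operatorname{sgn}\langle G_i,g_i\rangle$.
3. Device $i$ sends one sample $x_i\sim P_{b_i}$.
4. The server forms $\hat g_i=\sqrt{\pi/2}\;y_iG_i/\alpha$ and averages over the devices.

*Proof of the upper bound in Theorem 1:* We may decrease either budget. First replace $\epsilon$ by $\min\{\epsilon,\epsilon_0\}$, which changes $J$ by a constant factor. If $E<\epsilon^2/\ell$, decrease $\epsilon$ until equality holds. If $E>\epsilon\ell/\Lambda$, decrease $E$ until equality holds. These last two steps preserve $J$. Theorem 3 now applies, and $E\le2$.

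By (4), each $P_b$ is a probability measure with energy at most $E$, and the coefficient of $\Delta_0$ is at least $1/2$. Its output density is $q+bt\,\nu*\gamma$, where $q\ge\gamma/2+\beta\gamma_2$ does not depend on $b$. Our choice of constants gives $t|\nu*\gamma|\le\epsilon q/3$.

For every update and every $G_i$, the output density thus lies between $(1-\epsilon/3)q$ and $(1+\epsilon/3)q$. The ratio of these bounds is at most $e^\epsilon$, so the scheme has pure DP.

Since $\mathbb EG_i=0$ and $\mathbb E[b_iG_i\mid g_i]=\sqrt{2/\pi}\,g_i$,

$$\mathbb E[\hat g_i\mid g_i]=g_i,\qquad\mathbb E[\|\hat g_i\|^2\mid g_i]\le\frac{\pi d(1+E)}{2\alpha^2}\lesssim\frac dJ.\tag{5}$$

The average has error $O(d/(NJ))$. Projecting it onto the unit ball also bounds the error by $4$. ∎

## V. Minimum Energy of Mobile Devices in Private FL

Define the *loss factor* $\mathcal L=R^*N\epsilon^2/d$. It compares the optimal error with the rate on noiseless private links.

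*Corollary 1:* In the setting of Theorem 1, let $N\ge d\ell/\epsilon^2$. The following hold as $\epsilon\to0$.

1. For fixed $a\in(0,1)$, $\mathcal L=\Theta_a(\ell)$ throughout $\epsilon^2/\ell\le E\le\epsilon^{1+a}$.
2. At $E=\epsilon/\Lambda$, $\mathcal L\asymp\Lambda\asymp\ln\ln(1/\epsilon)$.
3. For every $C$ there is $c>0$ such that $\mathcal L\le C$ requires $E\ge\epsilon\ell^c$. Conversely, for every fixed $c>0$, the energy $E=\epsilon\ell^c$ gives $\mathcal L=O_c(1)$.

*Proof:* If $E\le\epsilon^2/\ell$, then $\mathcal L\gtrsim\ell$. Otherwise $J\asymp\epsilon^2\Phi_\ell(E/\epsilon)$ and $NJ\ge d$, so $\mathcal L\asymp1/\Phi_\ell(E/\epsilon)$. In the first range $v=\Theta_a(\ell)$, and at the second point $v=1$. Finally, $\Phi_\ell$ stays bounded away from zero exactly when $M\Lambda>1$ and $u=\Omega(\Lambda)$. ∎

The same tradeoff governs learning.

*Corollary 2:* Suppose each device holds one i.i.d. sample, to which Definition 1 applies. Consider losses that are $1$-strongly convex on the unit ball and have subgradients of norm at most $2$. Under the constraints of Theorem 1, the minimax excess population risk is $\Theta(\min\{1,d/(NJ)\})$.

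*Proof:* For the loss $\|w-g\|^2/2$, the excess risk is half the squared error in the mean. This gives the lower bound.

For the upper bound, each device applies Algorithm 1 to half its subgradient at the current model, and the server doubles the estimate. With unbiased subgradients of second moment at most $B^2$, projected stochastic gradient descent with weighted averaging has excess risk $O(B^2/N)$ on a $1$-strongly convex objective [16]. By (5), $B^2\lesssim d/J$. Every model also has excess risk at most $4$. ∎

## VI. Comparison With Peer Schemes

The comparisons are analytical. We take $\epsilon$ small, $\delta\le\epsilon^3/d$ and $N$ large.

*1) Privatize, Then Transmit:* Suppose $x_i$ itself must satisfy pure $\epsilon$-DP. In the proof of Section IV-B, $\mathbb E[S\mid x]$ is then centered and has norm $O(\epsilon)$ by Bessel's inequality. Pinsker's inequality gives $\mathcal I\lesssim\epsilon^2I(x;y)\le\epsilon^2\bar E/2$. Every such scheme therefore has loss factor $\Omega(1/E)$.

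*2) Uncoded Gaussian Transmission:* Let $x=\alpha(g+\eta)$ with $\eta\sim\mathcal N(0,\sigma^2I)$, as in [3] and the uncompressed form of [1]. Put $s^2=\alpha^2/(1+\alpha^2\sigma^2)$. The averaging decoder has error at least $d/(Ns^2)$.

For antipodal unit updates, the privacy loss has law $\mathcal N(2s^2,4s^2)$. Considering the event that it exceeds $2\epsilon$ gives $\delta\ge(\epsilon/2)\Pr[\mathcal N(0,1)\ge\epsilon/s]$. Since $\delta/\epsilon\le\delta^{2/3}$, we obtain $s^2\lesssim\epsilon^2/\ln(1/\delta)$ at every energy.

**TABLE I. Loss Factor Relative to Noiseless Private Links**

| Energy per device | Privatize, then transmit | Uncoded Gaussian | Optimal |
|---|---|---|---|
| $\epsilon^2/\ell$ | $\Omega(\ell/\epsilon^2)$ | $\Omega(\ln(1/\delta))$ | $\Theta(\ell)$ |
| $\epsilon^{3/2}$ | $\Omega(\epsilon^{-3/2})$ | $\Omega(\ln(1/\delta))$ | $\Theta(\ell)$ |
| $\epsilon/\Lambda$ | $\Omega(\Lambda/\epsilon)$ | $\Omega(\ln(1/\delta))$ | $\Theta(\Lambda)$ |
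| $\epsilon\ell$ | $\Omega(1/(\epsilon\ell))$ | $\Omega(\ln(1/\delta))$ | $\Theta(1)$ |

*3) Compression:* We omit the compression gain stated in [1, Theorem 1], because it fails in the worst case. Take one round, one quantization level, no sparsification and no artificial noise. Set the clipping norm, gain, scaling and channel variance to $1$.

At $\delta=d^{-2}$, that statement gives $\epsilon\asymp d^{-1/4}\sqrt{\ln d}$, while the averaging decoder has error $O(d/N)$. Our hard instance obeys the coordinatewise clipping of [1] and forces error $\Omega(d/(N\epsilon^2))$. The stated gain therefore cannot hold when one record can move the update anywhere in the clipping cube, as the sensitivity bound there allows.

## VII. Conclusion & Future Work

We have determined the order of the optimal error for one-pass locally private mean estimation and strongly convex FL over separate AWGN links, for $\epsilon\le1$ and $\delta\le\epsilon^3/d$. Channel noise lowers the energy needed for order-optimal accuracy to $\epsilon^{1+o(1)}$, and no encoder lowers this exponent further.

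Our constants are large and unoptimized, so the construction establishes a limit and is not yet a practical design. We count only average transmission energy. Peak power limits, computing energy, repeated participation and superposed transmissions are outside our results.

## Appendix A: Two Lemmas on Entire Functions

*Lemma 1:* Let $f$ be entire, $\kappa\ge0$ and $0<r\le L$. Suppose $|f(z)|\le(1+\kappa|z|)^2e^{(\operatorname{Re}z)^2}$ for $|z|\le L$, and $|f(x)|\le(1+\kappa|x|)^2$ on $[-L,L]$. Then, for a universal $C$,

$$\max_{|z|\le r}|f(z)|\le2(1+\kappa r)^2\exp\frac{Cr^2}{\ln(eL/r)} .$$

*Proof:* By symmetry, consider the first quadrant. There $H(z)=f(z)/(2(1-\mathrm i\kappa z)^2)$ is analytic and satisfies $\ln|H|\le(\operatorname{Re}z)^2$ for $|z|\le L$. Also $\ln|H|\le0$ on $[0,L]$.

Write $z=\rho e^{\mathrm i\theta}$ and $\tau=6+\ln(L/\rho)$. Consider the harmonic function

$$V=26\operatorname{Im}\frac{z^2}{6+\log(L/z)}+\frac{\operatorname{Re}z^4}{L^2}
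=26\rho^2\,\frac{\tau\sin2\theta+\theta\cos2\theta}{\tau^2+\theta^2}+\frac{\rho^4\cos4\theta}{L^2}$$

on the region $0<\rho<L$, $0<\theta<\pi/2-2/\tau$. It extends continuously with $V(0)=0$. We check that $V\ge\ln|H|$ on the boundary.

- On $\theta=0$, we have $V\ge0$.
- On $\theta=\pi/2-2/\tau$, the numerator is at least $8/\pi-\pi/2>0.97$, and $\cos4\theta\ge0$. Hence $V\ge12\rho^2/\tau^2\ge(\operatorname{Re}z)^2$.
- On $\rho=L$, we have $\theta\le\pi/2-1/3$. The numerator is at least $3\sin2\theta$ and the denominator is at most $39$. Hence $V/L^2\ge2\sin2\theta+\cos4\theta\ge1$.

The maximum principle gives $\ln|H|\le V\lesssim\rho^2/\tau$ in the region. In the rest of the quarter disc, $\ln|H|\le(\operatorname{Re}z)^2\le4\rho^2/\tau^2$. Since $\rho^2/\tau$ increases with $\rho$, the lemma follows. ∎

We also use the two-constants estimate. If $f$ is entire, $|f|\le\beta$ on $|z|\le r$, and $|f|\le\alpha\le\beta$ on $[-r,r]$, then

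$$|f(z)|\le\alpha(\beta/\alpha)^{2|z|/r},\qquad|z|\le r.\tag{6}$$

Indeed, the harmonic measure of the arc in the upper half disc is $\frac2\pi\arg\frac{r+z}{r-z}\le2|z|/r$.

*Lemma 2:* Let $L=\ell^{1/4}$. Let $f$ be entire, with $|f|\le1$ on $\mathbb R$ and $|f''(z)|\le M'e^{(\operatorname{Re}z)^2}$ for $|z|\le L$. If $\mu=|f'(0)|$ satisfies $\mu^2\le L/\Lambda^2$, then $\mu^2\Lambda\lesssim\ln(e+M'\Lambda)$.

*Proof:* By Taylor's formula, Lemma 1 applies with $\kappa=\mu+\sqrt{M'}$. Put $u'=\ln(e+\kappa^2\Lambda)$. We first show $\mu^2\Lambda\lesssim u'$, which is immediate if $u'\Lambda>L$.

Otherwise $r=\sqrt{u'\Lambda}\le\sqrt L$, so $\ln(eL/r)\ge\Lambda/8$. Lemma 1 gives $|f|\le e^{O(u')}$ on $|z|\le r$. By (6), $|f|\lesssim1$ on $|z|\le r/u'$. Cauchy's estimate gives $\mu\lesssim u'/r$, as required.

Finally, $u'\le\ln(e+2M'\Lambda)+\ln(1+2\mu^2\Lambda)$. The last term can be absorbed into the left side at the cost of an additive constant. ∎

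## Appendix B: Proof of Theorem 2

Since $\Phi_\ell\ge1/\ell$, we may assume that $\ell$ exceeds a large universal constant. Put $\eta=e^{-\ell}$ and $\chi^2=\int\psi^2\gamma\le1$. Write $\int x\,\mathrm d\nu=\mu\mathbf e$, with $\mu\ge0$ and $\|\mathbf e\|=1$. For every bounded $h$,

$$\Big|\int h\psi\gamma-\int(h*\gamma)\,\mathrm d\nu\Big|\le\eta\|h\|_\infty .\tag{7}$$

The function $B=\psi*\gamma$ satisfies $\|\nabla B(0)\|\le\chi$. Its Hessian has operator norm at most $\mathbb E|Z^2-1|\le1$, where $Z\sim\mathcal N(0,1)$. Taking $h=\psi$ gives $\chi^2\le\chi\mu+M/2+\eta$, and hence

$$\chi^2\le\mu^2+M+2\eta .\tag{8}$$

### A. The Case $M\Lambda\le1$

Put $\lambda=\ln(e\ell/v)$, so that $\Phi:=\Phi_\ell(M)=1/(v\lambda)$. We have $\eta\le\Phi$ and $M\le e^{1-v}/\Lambda\le\Phi$. By (8), it suffices to rule out $\mu^2\ge A\Phi$ for a large constant $A\ge64$.

Suppose this inequality holds. Then $M/\mu^2\le ve^{1-v}/A\le2e^{-v/2}/A$. Define

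$$f(z)=\int\psi(y)\,e^{\mathrm iz\langle\mathbf e,y\rangle+z^2/2}\,\gamma(y)\,\mathrm dy .$$

This function is entire, and $|f(z)|\le e^{(\operatorname{Re}z)^2/2}$. For real $|t|\le L:=\sqrt\ell$, inequality (7) gives

$$|f(t)-\mathrm i\mu t|\le Mt^2/2+e^{-\ell/2}.$$

Thus Lemma 1 applies with $\kappa=\mu$.

Take $r=8/\mu$. Then $r^2\le64v\lambda/A\le\ell$, and $\ln(eL/r)\ge1+(\lambda-1-\ln\lambda)/2\ge\lambda/4$. For large $A$, the function $f(z)-\mathrm i\mu z$ is therefore bounded on $|z|\le r$ by

$$\beta=170\,e^{v/4},$$

and on $[-r,r]$ by

$$\alpha=64e^{-v/2}/A+e^{-\ell/2}.$$

At $z=\mathrm ir/4$ its modulus is at least $2-1=1$. So (6) gives $\alpha\beta\ge1$. Since $v\le\ell$, this is false for large $A$ and $\ell$.

### B. The Case $M\Lambda>1$

We must show $\chi^2\lesssim u/\Lambda$. We may assume $M\le\ell^{1/8}$, since otherwise $u\ge\Lambda/8$.

*Step 1: Low degrees suffice.* Let $\psi=\sum_k\psi_k$ be the decomposition by Hermite degree, with norms taken in $L^2(\gamma)$. Choose a power of two $K\in[8M\Lambda,16M\Lambda)$ and put $\rho=1-1/K$. Let $T_\rho$ be the Ornstein–Uhlenbeck operator, so $T_\rho\psi=\sum_k\rho^k\psi_k$.

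For $h=\psi-T_\rho\psi$, we have $|h|\le2$ and $(h*\gamma)(x)=B(x)-B(\rho x)$. The latter differs from $\langle\nabla B(0),x\rangle/K$ by at most $\|x\|^2/K$. Hence (7) gives

$$\sum_k(1-\rho^k)\|\psi_k\|^2\le(\chi\mu+M)/K+2\eta .$$

Applying (7) to $\sin\langle\mathbf e,y\rangle$, and using $|\sin t-t|\le t^2/2$, gives $\mu\le2\chi+2\eta+M$. Since $1-\rho^k\ge1/2$ for $k>K$,

$$\sum_{k>K}\|\psi_k\|^2\le\chi^2/2+1/(2\Lambda)+5\eta .$$

Also $|\psi_0|\le\eta$. Consequently

$$\chi^2\lesssim\sum_{k=1}^K\|\psi_k\|^2+1/\Lambda .\tag{9}$$

*Step 2: Reduction to $O(u)$ dimensions.* Put $n=1+\log_2K\lesssim u$ and $s=2^{-n}$. For independent standard Gaussian vectors $Z_0,\dots,Z_n$ in $\mathbb R^m$, let

$$Y=\sum_{j=1}^n2^{-j/2}Z_j+\sqrt s\,Z_0,\qquad a_j=\mathbb E[\psi(Y)Z_j\mid Z_1,\dots,Z_{j-1}].$$

Then $Y$ is standard Gaussian. The variable $\langle a_j,Z_j\rangle$ is the part of the Hermite expansion of $\psi(Y)$ that is linear in $Z_j$ and otherwise involves only $Z_1,\dots,Z_{j-1}$. Thus

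$$\mathbb E\|a_j\|^2=\sum_{k\ge1}k\,2^{-j}(1-2^{1-j})^{k-1}\|\psi_k\|^2 .$$

For $k\le K$, the index $j\le n$ with $2^{j-2}<k\le2^{j-1}$ contributes a coefficient of at least $1/(4e)$. So $Q=\sum_j\langle a_j,Z_j\rangle$ satisfies

$$\mathbb E[\psi(Y)Q]=\mathbb EQ^2\ge\frac1{4e}\sum_{k=1}^K\|\psi_k\|^2 .\tag{10}$$

We now reveal each $Z_j$, $j\ge1$, except for one direction. Let $\mathcal F_0$ be trivial. Choose an $\mathcal F_{j-1}$-measurable unit vector $\mathbf e_j$ parallel to $\mathbb E[a_j\mid\mathcal F_{j-1}]$, taking a fixed vector if this expectation vanishes. Set

$$W_j=\langle\mathbf e_j,Z_j\rangle,\qquad V_j=Z_j-W_j\mathbf e_j,\qquad\mathcal F_j=\sigma(V_1,\dots,V_j).$$

Given $Z_1,\dots,Z_{j-1}$, the variable $W_j$ is standard normal and independent of $V_j$, whose law depends only on $\mathcal F_{j-1}$. By induction, $W=(W_1,\dots,W_n)$ is standard Gaussian and independent of $\mathcal F=\mathcal F_n$. Integrating out $W$ gives

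$$\mathbb E[Q\mid\mathcal F]=\sum_j\big\langle\mathbb E[a_j\mid\mathcal F_{j-1}],V_j\big\rangle=0 .$$

Write $Y=U+\mathbf AW+\sqrt sZ_0$, where $U=\sum_j2^{-j/2}V_j$ and $\mathbf A$ has columns $2^{-j/2}\mathbf e_j$. Both are $\mathcal F$-measurable, and $\|\mathbf A\|^2\le1-s$. Put $F(w)=(\psi*\gamma_s)(U+\mathbf Aw)$. Then

$$\mathbb EQ^2=\mathbb E\big[(F(W)-\mathbb E[F(W)\mid\mathcal F])\,Q\big].$$

The Cauchy–Schwarz and Gaussian Poincaré inequalities yield

$$\mathbb EQ^2\le\mathbb E\operatorname{Var}(F(W)\mid\mathcal F)\le\mathbb E\|\nabla F(W)\|^2 .\tag{11}$$

*Step 3: Bounding the gradient.* Write

$$\psi(y)=\int e^{\langle x,y\rangle-\|x\|^2/2}\,\mathrm d\nu(x)+R(y),\qquad\int|R|\gamma\le\eta .$$

Split $F=F_\nu+F_R$ accordingly. Both parts extend to entire functions on $\mathbb C^n$. Define

$$p(x)=\mathbb E[e^{\langle x,Y\rangle-\|x\|^2/2}\mid\mathcal F],\qquad M_{\mathcal F}=\int\|x\|^2p(x)\,\mathrm d|\nu|,\qquad\eta_{\mathcal F}=\mathbb E[|R(Y)|\mid\mathcal F].$$

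Then $\mathbb EM_{\mathcal F}\le M$ and $\mathbb E\eta_{\mathcal F}\le\eta$. Given $\mathcal F$, the law of $Y$ is $\mathcal N(U,\Sigma)$ with $\Sigma=sI+\mathbf A\mathbf A^\top$. A Gaussian integral therefore gives

$$F_\nu(w)=\int e^{\langle\mathbf A^\top x,w\rangle-\|\mathbf A^\top x\|^2/2}\,p(x)\,\mathrm d\nu(x).$$

The second derivative of $F_\nu$ in any real unit direction has modulus at most $M_{\mathcal F}\,e^{\|\operatorname{Re}w\|^2/2}$.

For real $w$ and $y$, we have $y^\top\Sigma^{-1}y\le\|y-\mathbf Aw\|^2/s+\|w\|^2$. Also $\det(\Sigma/s)\le s^{-n}$. So the density of $\mathcal N(U+\mathbf Aw,sI)$ is at most $s^{-n/2}e^{\|w\|^2/2}$ times that of $\mathcal N(U,\Sigma)$. An imaginary shift $\mathrm ib$ multiplies the modulus of $\gamma_s$ by $e^{\|b\|^2/(2s)}$. Hence, for complex $w$,

$$|F_R(w)|\le\eta_{\mathcal F}\,s^{-n/2}\exp\Big(\frac{\|\operatorname{Re}w\|^2}2+\frac{\|\operatorname{Im}w\|^2}{2s}\Big).$$

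Fix a real $w$ and a real unit vector $\mathbf e'$, and put $f(z)=F(w+z\mathbf e')$ and $L=\ell^{1/4}$. For large $\ell$, we have $1/s\le\ell^{1/6}\le L/\Lambda^2$ and $n=O(\Lambda)$. Thus $2s^{-n/2}e^{4L^2/s}\le e^{\ell/2}$. Applying Cauchy's estimate to the $F_R$ part on unit circles gives

$$|f''(z)|\le e^{\|w\|^2}\big(M_{\mathcal F}+e^{\ell/2}\eta_{\mathcal F}\big)\,e^{(\operatorname{Re}z)^2},\qquad|z|\le L .$$

Since $|\psi|\le1$, we also have $|f|\le1$ on $\mathbb R$ and $|f'(0)|^2\le1/s$. Lemma 2 applies in every direction $\mathbf e'$, so

$$\Lambda\|\nabla F(w)\|^2\lesssim\|w\|^2+\ln\big(e+\Lambda M_{\mathcal F}+\Lambda e^{\ell/2}\eta_{\mathcal F}\big).$$

Jensen's inequality gives $\mathbb E\|\nabla F(W)\|^2\lesssim(n+u)/\Lambda\lesssim u/\Lambda$. Together with (9)–(11), this proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Put $M=E/\epsilon$. If $E\ge\epsilon^2$, then $\epsilon^2\Phi\le E$. Otherwise $v\gtrsim\ell$, and $\epsilon^2\Phi\lesssim\epsilon^2/\ell\le E$. This proves the first assertion.

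We build $\nu$ as a contour integral of Gaussians with complex variance. One contour bounds the input energy, and a deformed contour bounds the channel output. Square roots take their principal values.

### A. The Contour and Its Weight

Let $n_0\ge1$ be a large universal constant, and choose $\epsilon_0$ so small that $\Lambda\ge n_0$. For a real parameter $n\in[n_0,\ell]$, put $\lambda=\ln(256\ell/n)$ and $T=10\lambda$. Define the entire functions

$$h(z)=\int_0^\lambda e^{-t}(\cos tz-1)\,\mathrm dt,\qquad D(z)=e^{-n(54z+h(z))}.$$

Then $h$ is even and $D(0)=1$. Let $\Gamma$ be the upward path

$$z=a+\mathrm ib,\qquad|b|\le2,\qquad a=\max\{1-|b|,\,1/\lambda\}.$$

On $\Gamma$,

$$\tfrac12\le|z|^2\le5,\qquad\operatorname{Re}(T/z)-1\ge\lambda a\ge1 .\tag{12}$$

We call the two segments $|\operatorname{Re}z|\le1/\lambda$, $\operatorname{Im}z=\pm2$ the *caps*.

*Lemma 3:*

1. On $\Gamma$, $|D(z)|\le e^{-n-n/(24a)}$ and $|D(-z)|\le e^{56n-n/(12a)}$.
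2. On the caps, $|D|\le e^{-8\ell}$.
3. On the imaginary axis and on the circle $|z|=1/(2n)$, $|D|\le e^{28}$.

*Proof:* We have $\operatorname{Re}h(a+\mathrm ib)\ge\int_0^\lambda e^{-t}\cos(ta)\cosh(tb)\,\mathrm dt-1$. On the part of $\Gamma$ where $a=1/\lambda$, the integrand is at least $1/(4e)$. Where $a=1-|b|$, expanding $\cosh$ bounds the integral below by

$$\frac1{2a}\int_0^{\lambda a}e^{-t}\cos t\,\mathrm dt-\frac12\ \ge\ \frac{1-\sqrt2/e}{4a}-\frac12 .$$

Thus $\operatorname{Re}h\ge1/(12a)-2$ on $\Gamma$. The first claim follows from $54a+1/(24a)\ge3$ and $a\le1$.

On the caps, $\operatorname{Re}h\ge e^\lambda/4-2$. Hence $\ln|D|\le-64\ell+56n\le-8\ell$.

On the imaginary axis, $h\ge0$. For $|z|\le1/2$, we have $|h(z)|\le|z|^2/(1-|z|^2)\le|z|$. These two facts give the third claim. ∎

### B. The Case $M\Lambda\le1$

Since $E\ge\epsilon^2/\ell$ and $\epsilon$ is small, $v=\ln(e/(M\Lambda))\le\ell$. Take $n=\max\{n_0,v\}$ and $\mu_0=(nT)^{-1/2}$. Then $\mu_0^2\asymp\Phi$ and $e^{-n}/\Lambda\le M$.

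With $p=z/T$, define

$$k(x)=\frac1{2\pi\mathrm i}\int_\Gamma D(z)\,(2\pi p)^{-1/2}e^{-(1/p-1)x^2/2}\,\frac{\mathrm dz}z .$$

Conjugation symmetry makes $k$ real. By (12) and Lemma 3,

$$\int|k|\lesssim e^{-n},\qquad\int|x||k|\lesssim e^{-n}/\sqrt T ,$$

where the factor $e^{-n/(24a)}$ absorbs the negative powers of $a$. For large $n_0$, the measure $\zeta=\Delta_0-k(x)\,\mathrm dx$ therefore satisfies $\zeta(\mathbb R)\ge1/2$ and $\|\zeta\|\le2$.

Let $\Psi(x,y)=e^{-x^2/2}\sinh(xy)/x$, with $\Psi(0,y)=y$, and let $\Theta(y,p)=\int_0^ye^{pt^2/2}\,\mathrm dt$. Gaussian integration gives

$$\int\Psi(x,y)\,\mathrm d\zeta(x)=y-\frac1{2\pi\mathrm i}\int_\Gamma D(z)\,\Theta(y,z/T)\,\frac{\mathrm dz}z .$$

Close $\Gamma$ along the caps and the imaginary axis, passing to the left of $0$ on a semicircle of radius $1/(2n)$. The residue at $0$ is $y$. The right side above thus equals the same contour integral taken over the added path.

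When $\operatorname{Re}p\le0$, we have $|\Theta(y,p)|\lesssim|p|^{-1/2}$ uniformly in $y$. To see this, bound the integrand by $1$ for $|t|\le|p|^{-1/2}$ and integrate by parts beyond that point. By Lemma 3, the axis and the semicircle contribute $O(\sqrt T\int|z|^{-3/2}|\mathrm dz|)=O(\sqrt{nT})$. On the caps, $\operatorname{Re}p\le1/10$. Therefore

$$\Big|\int\Psi(x,y)\,\mathrm d\zeta(x)\Big|\,\gamma(y)\lesssim\sqrt{nT}\,\gamma(y)+e^{-8\ell}\gamma_2(y).\tag{13}$$

Put $x_0=\epsilon\mu_0$ and $x'=\max\{|x|,x_0\}$, and define

$$\nu=\mu_0\int\frac{\Delta_{x'}-\Delta_{-x'}}{2x'}\,\mathrm d\zeta(x).$$

Then $\nu(\mathbb R)=0$, $\int x\,\mathrm d\nu\ge\mu_0/2$ and $\epsilon\|\nu\|\le2$. Using $\Lambda\le\lambda+\ln n\lesssim T\sqrt n$, we obtain

$$\epsilon\int x^2\,\mathrm d|\nu|\lesssim\frac{\epsilon e^{-n}}{T\sqrt n}+\epsilon^2\mu_0^2\lesssim\epsilon M+\epsilon^2\Phi\lesssim E .$$

Finally, $(\nu*\gamma)(y)=\mu_0\gamma(y)\int\Psi(x',y)\,\mathrm d\zeta(x)$. The product $\Psi(x,y)\gamma(y)$ equals $(\gamma(y-x)-\gamma(y+x))/(2x)$. By Taylor's formula, replacing $x$ by $x'$ changes it by $O(x_0^2\gamma_2(y))$. Now (13) and $e^{-8\ell}\le\epsilon^2\Phi$ give the last inequality in (4).

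### C. The Case $M\Lambda>1$

Here $1<u\le\Lambda$. Take $n=\max\{n_0,u/60\}$ and $\omega=\sqrt{n/(12T)}$. Then $T\asymp\Lambda$, $\omega\le1$ and $\omega^2\asymp\Phi$. For complex $\sigma$ with positive real part, write $\gamma_\sigma(x)=(2\pi\sigma)^{-1/2}e^{-x^2/(2\sigma)}$. Define

$$k(x)=\frac1{2\pi\mathrm i}\int_\Gamma D(-z)\,\gamma_{z/T}(x-\mathrm i\omega)\,\frac{\mathrm dz}z,\qquad\nu=\operatorname{Im}k(x)\,\mathrm dx .$$

Completing the square shows that $|\gamma_{z/T}(x-\mathrm i\omega)|$ equals $(|z|/a)^{1/2}e^{n/(24a)}$ times the normal density with mean $\omega b/a$ and variance $|z|^2/(Ta)$. Lemma 3 then gives

$$\|\nu\|\lesssim e^{56n}\lesssim e^u\le e\ell,\qquad\int x^2\,\mathrm d|\nu|\lesssim\frac{ne^{56n}}T\lesssim\frac{e^u}\Lambda=eM .$$

These imply the two middle inequalities in (4).

Each function $\gamma_{z/T}(x-\mathrm i\omega)$ has integral $1$ and first moment $\mathrm i\omega$. Hence $\int k=I_0$ and $\int xk=\mathrm i\omega I_0$, where

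$$I_0=\frac1{2\pi\mathrm i}\int_\Gamma D(-z)\,\frac{\mathrm dz}z$$

is real by symmetry. Close $\Gamma$ along the caps and the reflected path $-\Gamma$. On these paths $|D(-z)|\le e^{-n}$, so the residue theorem gives $I_0=1+O(e^{-n})$. For large $n_0$, it follows that $\nu(\mathbb R)=0$ and $\int x\,\mathrm d\nu\ge\omega/2$.

Convolution with $\gamma$ replaces $\gamma_{z/T}$ by $\gamma_{1+z/T}$, which is analytic in $z$ inside the same closed contour. The residue at $0$ is $\gamma(y-\mathrm i\omega)$, whose modulus is at most $2\gamma(y)$.

On $-\Gamma$, put $\sigma=z/T$ and $\tau=-1-1/\sigma$. Then $\operatorname{Re}\tau\ge1$ by (12), and $1/(1+\sigma)=1+1/\tau$. Since

$$\sup_{y\in\mathbb R}\operatorname{Re}\frac{-(y-\mathrm i\omega)^2}\tau=\frac{\omega^2}{\operatorname{Re}\tau}\le1,$$

we have $|\gamma_{1+\sigma}(y-\mathrm i\omega)|\lesssim\gamma(y)$ there.

On the caps, $|\sigma|\le1/20$, so $|\gamma_{1+\sigma}(y-\mathrm i\omega)|\lesssim\gamma_2(y)$, while $|D(-z)|\le e^{-8\ell}$. Adding the three contributions gives

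$$|\nu*\gamma|\lesssim\gamma+e^{-8\ell}\gamma_2\le\gamma+\epsilon^2\Phi\gamma_2 ,$$

which completes (4). ∎
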